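# Generic stagnation of the minimum residual modified HSS iteration method for two classes of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum residual modified HSS (MRMHSS) iteration for $(W+\iota T)x=b$ converges for every shift $\alpha>0$ when the coefficient matrix is normal. We show that without normality it can fail for typical data. First, we add rank-one terms of size $M$, in orthogonal directions, to arbitrary positive definite real and imaginary parts that satisfy a mild coupling condition. For almost every initial residual we find an explicit $\Gamma>0$ such that, for each $\gamma<\Gamma$ and all sufficiently large $M$, the method stagnates for every $\alpha\le\sqrt{\gamma M}$, having removed essentially two components of the residual. The constant $\Gamma$ is sharp. Second, we give $W$ and $T$ independent random eigenvectors and a common smoothly graded spectrum in $[1,\kappa]$, and take $\alpha$ at a fixed positive quantile below the median eigenvalue. As $\kappa\to\infty$ and $n/\ln\kappa\to\infty$, where $n$ is the dimension, any given initial residual loses only a fraction $O(1/\ln\kappa)$ of its norm during the entire iteration, with probability tending to one.

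**Keywords** Complex symmetric matrix · Modified HSS iteration · Minimum residual technique · Stagnation · Sharp threshold · Random matrix

**Mathematics Subject Classification** 65F10 · 65F50 · 60B20

## 1 Introduction

This paper concerns the linear system

$$Ax=b,\qquad A=W+\iota T\in\mathbb C^{n\times n},\tag{1}$$

where $\iota=\sqrt{-1}$ and $W,T$ are real symmetric positive definite matrices. Building on the Hermitian and skew-Hermitian splitting (HSS) iteration [2], Bai, Benzi and Chen [1] introduced the modified HSS (MHSS) iteration

$$\begin{cases}(\alpha I+W)x^{(k+\frac12)}=(\alpha I-\iota T)x^{(k)}+b,\\ (\alpha I+T)x^{(k+1)}=(\alpha I+\iota W)x^{(k+\frac12)}-\iota b,\end{cases}$$

and proved that it converges for every shift $\alpha>0$.

Yang, Cao and Wu [8] chose the step lengths of HSS by residual minimization. Zhang, Yang and Wu [10] did the same for MHSS and obtained the minimum residual MHSS (MRMHSS) method. With

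$$G_1=A(\alpha I+W)^{-1},\qquad G_2=A(\alpha I+T)^{-1},$$

they proved that it converges if

$$0\notin\mathcal F(G_1)\cap\mathcal F(G_2),\tag{2}$$

where $\mathcal F$ denotes the field of values. They deduced convergence for all $\alpha>0$ when $A$ is normal. In their experiments the method was fast, insensitive to $\alpha$, and best for small shifts. The analogue of (2) for HSS is hard to check, which led Yang [7] to an unconditionally convergent variant using a weighted norm. A condition of the form (2) also underlies the two-dimensional minimum residual method of Beik, Benzi and Najafi-Kalyani [3].

These results leave room for an attractive improvement: perhaps MRMHSS always converges, apart from exceptional initial guesses or specially aligned eigenvectors. The closest work on such questions concerns GMRES. Stagnating right-hand sides are studied in [9], and restarted iterations with prescribed stagnation are constructed in [5]. Embree [4] treated restarted GMRES as a nonlinear dynamical system and displayed, for small matrices, regions of initial residuals that lead to stagnation. We borrow this viewpoint. Those examples do not settle the question for MRMHSS, where two different half-steps, tied together by $W$ and $T$, must stall at the same vector.

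We rule out the improvement in two ways.

* **A rank-two modification.** Start from any positive definite pair and add $M$ to one diagonal entry of $W$ and to another diagonal entry of $T$. Under a mild coupling condition, almost every initial residual leads to stagnation once $M$ is large enough, for all shifts below a threshold of order $\sqrt M$ (Theorem 1). How large $M$ must be depends on the residual. The constant in the threshold is exact (Theorem 2). On the same systems, MHSS with a fixed shift has a convergence factor bounded away from one.
* **Random eigenvectors.** Let $W$ and $T$ have geometrically spaced eigenvalues in $[1,\kappa]$ and independent Haar-distributed eigenvectors, and let $\alpha=\kappa^q$ with fixed $0<q<1/2$. For any given initial residual, with probability tending to one as $\kappa\to\infty$ and $n/\ln\kappa\to\infty$,
$$\|r^{(k)}\|^2\ge\Big(1-\frac3{\ln\kappa}\Big)\|r^{(0)}\|^2\quad\text{for all }k.$$
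Theorem 3 gives the exact asymptotic constant and covers other gradings.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $r^{(k)}=b-Ax^{(k)}$, and arithmetic is exact. The indices $j,l$ always satisfy $\{j,l\}=\{1,2\}$. Section 2 recalls the method and gives a criterion for permanent stagnation. Sections 3 and 4 treat the two classes of systems. Section 5 contains explicit examples, and Section 6 concludes.

## 2 The MRMHSS iteration method and its stagnation vectors

Let $F_j$ be any nonzero scalar multiple of $G_j$. For a vector $r$, put

$$g_j=F_jr,\qquad h_j=F_j^*r,\qquad c_j=g_j^*r.$$

In terms of residuals, the method of [10] is as follows.

**Method 1** (MRMHSS) For $k=0,1,\dots$, set $r^{(k+\frac12)}=\Phi_1(r^{(k)})$ and $r^{(k+1)}=\Phi_2(r^{(k+\frac12)})$, where

$$\Phi_j(r)=r-\frac{c_j}{\|g_j\|^2}\,g_j,\qquad \Phi_j(0)=0.$$

The map $\Phi_j$ is continuous and homogeneous, and it does not depend on the scaling of $F_j$. Moreover,

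$$\Phi_j(r)\perp g_j,\qquad \|r\|^2-\|\Phi_j(r)\|^2=\|r-\Phi_j(r)\|^2=\frac{|c_j|^2}{\|g_j\|^2}.\tag{3}$$

We call $r\ne0$ a *stagnation vector* if $c_1=c_2=0$.

**Lemma 1** *Every nonzero accumulation point of $\{r^{(k)}\}$ is a stagnation vector. Hence MRMHSS converges for all initial guesses if and only if there is no stagnation vector.*

*Proof* The residual norms are nonincreasing, so an accumulation point $r$ satisfies $\|\Phi_2(\Phi_1(r))\|=\|r\|$. If $r\neq0$, (3) gives $c_1=0$ and then $c_2=0$. Conversely, both half-steps fix a stagnation vector. □

The next lemma turns information about finitely many steps into a statement about the whole iteration. Its constants depend neither on $n$ nor on the size of the residual.

**Lemma 2** *For every $K\ge1$ and $0\le\varrho<1$ there is $\varepsilon>0$ with the following property. Suppose that, for $j=1,2$, we have $\|F_j\|\le K$ and, at $r=r^{(k)}$,*

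$$K^{-1}\le\|g_j\|\le K,\qquad \|h_j\|\le K,\qquad |g_j^*h_j|\le\varrho\|g_j\|^2,$$

$$|g_j^*g_l|+|g_j^*h_l|\le\varepsilon,\qquad c:=\max(|c_1|,|c_2|)\le\varepsilon .$$

*Then the norms of all later residual corrections sum to at most $24Kc/(1-\varrho)$, and the residuals converge to a nonzero vector.*

*Proof* Put $\nu=(1-\varrho)/4$. The vectors $g_j,h_j$ are $K$-Lipschitz functions of $r$. Hence there is $d>0$, depending only on $K$ and $\varrho$, such that for all sufficiently small $\varepsilon$ the following hold on the ball $\|r-r^{(k)}\|\le d$:

$$\|g_j\|\ge\frac1{2K},\qquad |g_j^*h_j|+2K\varepsilon\le(\varrho+\nu)\|g_j\|^2,\qquad |g_j^*g_l|+|g_j^*h_l|+2K\varepsilon\le\nu\|g_j\|^2 .$$

We also require $6K\varepsilon/\nu\le d$.

Let $\lambda=c_j/\|g_j\|^2$. The value of $c_i$ at $\Phi_j(r)=r-\lambda g_j$ is

$$c_i'=c_i-\lambda g_i^*g_j-\bar\lambda g_j^*h_i+|\lambda|^2g_j^*F_i^*g_j,\qquad i=1,2 .$$

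For $i=j$ the first two terms cancel. Thus, if $r$ lies in the ball and $|c_j|\le2\varepsilon$,

$$|c_j'|\le(\varrho+\nu)|c_j|,\qquad |c_l'|\le|c_l|+\nu|c_j|,\qquad \|\Phi_j(r)-r\|\le2K|c_j|.$$

Consider a full step inside the ball that starts with $\max_i|c_i|=m\le\varepsilon$. Its corrections have total norm at most $6Km$, and it ends with $\max_i|c_i|\le(\varrho+3\nu)m=(1-\nu)m$. By induction, the norms of all corrections sum to at most $6Kc/\nu\le d$, and the residuals never leave the ball. Their limit is nonzero because $\|g_j\|\ge1/(2K)$ there. □

## 3 The stagnation property under a rank-two modification

Let $W_0,T_0$ be real symmetric positive definite matrices of order $n\ge3$, and let $A_0=W_0+\iota T_0$. For orthonormal $u_1,u_2\in\mathbb R^n$ and $M>0$, consider

$$W=W_0+Mu_2u_2^T,\qquad T=T_0+Mu_1u_1^T.\tag{4}$$

Let $\Pi=I-u_1u_1^T-u_2u_2^T$. In this section we assume the coupling condition

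$$\Pi W_0u_1\ne0,\qquad \Pi T_0u_2\ne0.\tag{5}$$

For nonzero $z$ in the range of $\Pi$, define

$$\Gamma_1(z)=\frac{|u_1^TW_0z|^2}{2(|z^*A_0z|+z^*T_0z)},\qquad \Gamma_2(z)=\frac{|u_2^TT_0z|^2}{2(|z^*A_0z|+z^*W_0z)},$$

and put $\Gamma(z)=\min(\Gamma_1(z),\Gamma_2(z))$ and $\Gamma_{\max}=\max_z\Gamma(z)$.

To treat both half-steps together, write

$$H_1=W_0,\quad H_2=T_0,\quad B_1=-\iota A_0,\quad B_2=A_0,\quad a_j=z^*B_jz,\quad s=1+\alpha .$$

Then $\operatorname{Re}a_j>0$ and $\Gamma_j(z)=|u_j^TH_jz|^2/(2|a_j|+2\operatorname{Re}a_j)$. We use the scaling

$$R_j=s(\alpha I+H_j+Mu_lu_l^T)^{-1},\qquad F_j=\big(u_ju_j^T+(-1)^j\iota\,u_lu_l^T+M^{-1}B_j\big)R_j .$$

These matrices are bounded uniformly for $\alpha>0$ and $M\ge1$. The definition of $R_j$ gives

$$(\alpha+M)\,u_l^TR_j=s\,u_l^T-u_l^TH_jR_j,\tag{6}$$

$$s\,u_j^TR_j=s\,u_j^T-u_j^T(H_j-I)R_j.\tag{7}$$

For large $M$, each half-step will reduce to the following scalar map.

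**Lemma 3** *Let $\omega\ne0$. The equation $t(1-\bar t)=\omega$ is solvable if and only if $|\omega|+\operatorname{Re}\omega\le\frac12$. If the inequality is strict, there are two solutions $t_\pm$, and $|t_-|<|1-t_-|$. In that case, under the map $\chi(t)=\omega/(1-\bar t)$ of the Riemann sphere, the orbit of every point other than $t_+$ converges to $t_-$. The orbit of $0$ does so without meeting $1$.*

*Proof* The equation says that $\operatorname{Im}t=\operatorname{Im}\omega$ and

$$(\operatorname{Re}t-\tfrac12)^2=(\tfrac12-\operatorname{Re}\omega-|\omega|)(\tfrac12-\operatorname{Re}\omega+|\omega|).$$

The last factor is positive, which proves the criterion. In the strict case, label the solutions so that $\operatorname{Re}t_-<\frac12$. Then $|1-t_+|=|t_-|<|1-t_-|$. Since $\chi(t_\pm)=t_\pm$, subtraction gives

$$\left|\frac{\chi(t)-t_-}{\chi(t)-t_+}\right|=\frac{|1-t_+|}{|1-t_-|}\left|\frac{t-t_-}{t-t_+}\right|,$$

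and convergence follows. Finally, $\chi(1)=\infty$ and $\chi(\infty)=0$. If the orbit of $0$ met $1$, it would be periodic and nonconstant, which is impossible because $0\ne t_+$. □

**Theorem 1** *Assume (4) and (5). For almost every $r^{(0)}\in\mathbb C^n$, the vector $z=\Pi r^{(0)}$ has $\Gamma(z)>0$ and the following property. For every $0<\gamma<\Gamma(z)$ and $d>0$ there is $M_0$ such that, whenever*

$$M\ge M_0\quad\text{and}\quad 0<\alpha\le\sqrt{\gamma M},$$

*the MRMHSS residuals converge to a nonzero vector and satisfy $\|r^{(k)}-z\|\le d$ for all $k\ge1$.*

*Proof* Write $r^{(0)}=x_1u_1+x_2u_2+z$.

*Step 1: the exceptional set.* For $0\le\sigma<\infty$, let $\hat R_j(\sigma)$ be $1+\sigma$ times the inverse of the compression of $\sigma I+H_j$ to $u_l^\perp$, extended by $\hat R_j(\sigma)u_l=0$. Let $\hat R_j(\infty)=I-u_lu_l^T$. Put $p_j(\sigma)=u_j^T(H_j-I)\hat R_j(\sigma)z$, so that

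$$p_j(\sigma)=-(1+\sigma)u_j^T\hat R_j(\sigma)z\quad(\sigma<\infty),\qquad p_j(\infty)=u_j^TH_jz .$$

We impose two conditions on $r^{(0)}$.

* **(A)** For all $\sigma\in[0,\infty]$ and $j=1,2$, we have $u_j^T\hat R_j(\sigma)r^{(0)}\ne0$ and $p_j(\sigma)\ne0$.
* **(B)** For all $\eta\in(0,\Gamma(z))$, the point $-\iota\eta|x_2|^2/(\bar x_1p_1(\infty))$ differs from $t_+$ and from every $\chi^{-k}(1)$, $k\ge0$. Here $\chi$ and $t_+$ belong to $\omega=\eta\bar a_1/|p_1(\infty)|^2$.

Each expression in (A) is a nonzero linear functional of $r^{(0)}$. This is clear for the first one. The second vanishes identically only if $u_j$ is an eigenvector of the compression of $H_j$ to $u_l^\perp$, which (5) excludes. A smooth one-parameter family of complex hyperplanes sweeps out a null set, since it is covered by countably many smooth images of open subsets of $\mathbb R^{2n-1}$. Thus (A) holds almost everywhere. It implies $x_1x_2\ne0$ and $\Gamma(z)>0$.

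For fixed $z$ and $x_2$, the values of $x_1$ that violate (B) lie on countably many smooth curves parametrized by $\eta$. By Fubini's theorem, (B) also holds almost everywhere.

Fix such an $r^{(0)}$, and take any sequence of pairs $(M,\alpha)$ with $M\to\infty$ and $\alpha^2\le\gamma M$. It suffices to prove that the conclusion eventually holds along a subsequence. We may therefore assume

$$\alpha\to\sigma\in[0,\infty],\qquad s^2/M\to\eta\in[0,\gamma].$$

Note that $\delta:=s/M\to0$, and that $\eta>0$ forces $\sigma=\infty$. By (6), $R_ju_l\to0$. Projecting the equation $s^{-1}(\alpha I+H_j+Mu_lu_l^T)R_j=I$ onto $u_l^\perp$ then shows that $R_j\to\hat R_j:=\hat R_j(\sigma)$. Write $p_j=p_j(\sigma)$ and $\mu_j=u_j^T\hat R_ju_j>0$.

*Step 2: the limit of a half-step.* Say that a sequence of vectors $r$ has *state* $(X_1,X_2)\in\mathbb C^2$ if $\Pi r\to z$ and $s\,u_j^Tr\to X_j$ for $j=1,2$. For such a sequence, (7) applied to $\Pi r$ gives

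$$s\,u_j^TR_jr\to\xi_j:=\mu_jX_j-p_j .$$

Furthermore,

$$F_jr=(u_j^TR_jr)u_j+M^{-1}f_j,\qquad f_j=(-1)^j\iota M(u_l^TR_jr)u_l+B_jR_jr.\tag{8}$$

By (6), $f_j$ is bounded whenever $r$ and $s\,u_l^Tr$ are. Evaluating the quantities of Section 2 at the scaled vector $sr$, we obtain

$$g_j\to\xi_ju_j,\qquad h_j\to X_j\hat R_ju_j,\qquad c_j\to\bar\xi_jX_j+\eta\bar a_j.\tag{9}$$

For the last limit, the contribution of $f_j$ is $(s^2/M)f_j^*r$. It tends to zero if $\eta=0$. If $\eta>0$, then $r\to z$ and $R_jr\to z$, so $f_j^*r\to\bar a_j$.

It follows that, if $\xi_j\ne0$, the half-step $\Phi_j$ leaves $z$ and $X_l$ unchanged and replaces $X_j$ by

$$X_j'=-\eta\,\bar a_j/\bar\xi_j.\tag{10}$$

*Step 3: the first iteration.* We claim that $r^{(1)}$ has the state

$$\big(-\iota\eta|x_2|^2/\bar x_1,\ 0\big).\tag{11}$$

If $\sigma<\infty$, then $\eta=0$ and $r^{(0)}$ already has a state, with $\xi_j=(1+\sigma)u_j^T\hat R_jr^{(0)}\ne0$. Two applications of (10) give (11).

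If $\sigma=\infty$, then $1/M=o(\delta)$, and (6) gives

$$F_1r^{(0)}=(x_1+o(1))u_1-\iota\delta x_2u_2+o(\delta).$$

Hence $r^{(\frac12)}\to x_2u_2+z$. The orthogonality relation in (3) becomes

$$(\bar x_1+o(1))\,u_1^Tr^{(\frac12)}+\iota\delta|x_2|^2+o(\delta)=0,$$

so $s\,u_1^Tr^{(\frac12)}$ tends to the first entry of (11). By (8), $F_2r^{(\frac12)}=(x_2+o(1))u_2+O(1/M)$. The second half-step therefore changes the components orthogonal to $u_2$ by $O(1/M)$, and (3) gives $u_2^Tr^{(1)}=O(1/M)$. This proves (11).

*Step 4: permanence.* If $\eta=0$, then every $r^{(k)}$ with fixed $k\ge1$ has the state $(0,0)$, with $\xi_j=-p_j\ne0$.

If $\eta>0$, then $\mu_j=1$. In the variable $t=X_j/p_j$, rule (10) is the map of Lemma 3 with

$$\omega_j=\frac{\eta\bar a_j}{|p_j|^2},\qquad |\omega_j|+\operatorname{Re}\omega_j=\frac{\eta}{2\Gamma_j(z)}.\tag{12}$$

The last number is less than $\frac12$. By (B) and Lemma 3, the two orbits starting from (11) avoid $t=1$, so $\xi_j$ never vanishes, and each orbit converges to its point $t_-$.

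In both cases, then, every $r^{(k)}$ with $k\geq 1$ has a state. As $k\to\infty$, these states converge to a point at which

$$\bar\xi_jX_j+\eta\bar a_j=0,\qquad \mu_j|X_j|<|\xi_j|\qquad(j=1,2).$$

By (9) and $\hat R_lu_j=0$, for each fixed $k\ge1$ we have

$$g_j^*g_l\to0,\qquad g_j^*h_l\to0,\qquad |g_j^*h_j|/\|g_j\|^2\to\mu_j|X_j|/|\xi_j|.$$

We can thus choose $K$ and $\varrho$ according to the limiting state, and then a fixed large $k$, so that Lemma 2 applies to $sr^{(k)}$ for all sufficiently late members of the sequence.

The residuals therefore converge to a nonzero vector, and after step $k$ they move by at most $24Kc/((1-\varrho)s)$. This bound tends to zero, because $c\to0$ if $\eta=0$ and $s\to\infty$ if $\eta>0$. Finally, each of $r^{(1)},\dots,r^{(k)}$ tends to $z$, since either its state is $(0,0)$ or $s\to\infty$. □

**Remark 1** For shifts $\alpha=o(\sqrt M)$ the proof needs only (A). For a fixed shift it needs only (A) at $\sigma=\alpha$, which excludes four hyperplanes defined by real vectors. Thus, for a fixed shift, the conclusion also holds for almost every real initial residual.

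We now show that the constant in Theorem 1 cannot be increased.

**Theorem 2** *Assume (4) and (5).*

1. *Let $z=\Pi z\ne0$ and $\gamma>\Gamma(z)$. There are $d>0$ and $M_0$ such that, for $M\ge M_0$ and $\alpha\ge\sqrt{\gamma M}$, no MRMHSS residual sequence has an accumulation point within distance $d$ of $z$.*
2. *Let $\gamma>\Gamma_{\max}$. For all sufficiently large $M$ and all $\alpha\ge\sqrt{\gamma M}$, MRMHSS converges for every initial guess.*

*Proof* By Lemma 1 and the compactness of the unit sphere, both parts follow from one claim. If $M\to\infty$, $\alpha^2\ge\gamma M$, and corresponding stagnation vectors $r$ converge to a vector $z\ne0$, then $z=\Pi z$ and $\gamma\le\Gamma(z)$.

Put $x_j=u_j^Tr$. By (6) and (7), the equation $Mr^*F_jr=0$ reads

$$M|x_j|^2-\frac Ms\bar x_j\,u_j^T(H_j-I)R_jr+(-1)^j\iota\frac{Ms}{M+\alpha}|x_l|^2+r^*B_jR_jr=O(|x_l|).\tag{13}$$

The third term is purely imaginary, and $M/s\le\sqrt{M/\gamma}$. Taking real parts shows that $\sqrt M x_j$ is bounded for $j=1,2$. Hence $z=\Pi z$. The identity $R_j(\alpha I+H_j)z=sz$ and $\alpha\to\infty$ now give $R_jr\to z$.

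Pass to a subsequence on which $s^2/M\to\eta\in[\gamma,\infty]$. If $\eta=\infty$, the real part of (13) yields $M|x_j|^2+\operatorname{Re}a_j\to0$, which is impossible. So $\eta<\infty$, and we may assume that $sx_j\to X_j$. The third term of (13) is $O(s/M)\to0$. Multiplying (13) by $s^2/M$ gives in the limit

$$|X_j|^2-\bar X_jp_j+\eta a_j=0,\qquad p_j=u_j^TH_jz .$$

Since $\operatorname{Re}a_j>0$, we have $p_j\ne0$. Then $t=X_j/p_j$ solves $t(1-\bar t)=\omega_j$, with $\omega_j$ as in (12). Lemma 3 gives $\eta\le\Gamma_j(z)$ for both $j$. □

**Corollary 1** *Assume (4) and (5). Let $\alpha_c(M)$ be the supremum of the shifts for which MRMHSS fails for some initial guess. Then*

$$\lim_{M\to\infty}\alpha_c(M)/\sqrt M=\sqrt{\Gamma_{\max}}.$$

*Proof* Theorem 2 gives the upper bound. Theorem 1 gives the lower bound, because $\Gamma$ is continuous and a set of full measure is dense. □

The modification (4) is harmless to the underlying stationary method.

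**Proposition 1** *Fix $\alpha>0$. Let $\rho_0<1$ be the maximum of $\sqrt{\alpha^2+\lambda^2}/(\alpha+\lambda)$ over the smallest interval containing the spectra of $W_0$ and $T_0$. As $M\to\infty$, the spectral radius of the MHSS iteration matrix for (4) is at most $\rho_0+o(1)$.*

*Proof* The iteration matrix is similar to $N_1N_2$, where $N_1=(\alpha I+\iota W)(\alpha I+W)^{-1}$ and $N_2=(\alpha I-\iota T)(\alpha I+T)^{-1}$. Each $N_j$ is an affine function of $R_j$, so it converges to a normal matrix $\hat N_j$. This matrix has $u_l$ as an eigenvector with a unimodular eigenvalue, and it has norm at most $\rho_0$ on $u_l^\perp$. Put $D_j=\rho_0I+(1-\rho_0)u_lu_l^T$. Then $\hat N_1D_1^{-1}$ and $D_2^{-1}\hat N_2$ are contractions, so $\|\hat N_1\hat N_2\|\le\|D_1D_2\|=\rho_0$. □

## 4 The stagnation property for random matrices

The matrices in (4) have isolated large eigenvalues. We now show that stagnation does not require any gap in the spectrum.

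Fix a $C^1$ function $\phi$ on $[0,1]$ with $\phi(0)=0$, $\phi(1)=1$ and $\phi'>0$, and fix $0<q<\frac12$. Let

$$D=\operatorname{diag}\big(\kappa^{\phi(i/(n-1))}\big)_{i=0}^{n-1},\qquad W=U_1DU_1^T,\qquad T=U_2DU_2^T,\qquad \alpha=\kappa^{\phi(q)},\tag{14}$$

where $U_1,U_2$ are independent Haar-distributed real orthogonal matrices. Thus $W$ and $T$ have condition number $\kappa$, and $\alpha$ is the $q$-quantile of their spectrum. Put $L=\phi'(1)\ln\kappa$. Limits of random quantities are taken in probability as

$$\kappa\to\infty,\qquad n/\ln\kappa\to\infty.\tag{15}$$

In particular, the ratios of consecutive eigenvalues tend to one.

The iteration will be described by a scalar recursion. Let $\beta=1-q$ and

$$P_0=1,\qquad \ell_k=\frac{\int P_k(P_k-\beta)}{\int tP_k^2},\qquad P_{k+1}(t)=(1-\ell_kt)P_k(t),$$

where unmarked integrals are taken over $[0,1]$ with respect to $dt$. Define

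$$E(q)=\frac2q\sum_{k\ge0}\ell_k^2\int tP_k^2 .$$

**Lemma 4** *Let $0<q<\frac12$.*

1. *We have $0<\ell_k<1$ and $\sum_k\ell_k\le1/(1-2q)$. Hence $P_k$ converges uniformly on $[0,1]$ to a positive function $P$.*
2. *The limit satisfies $\int P(P-\beta)=0$ and $\big|\int tP(P-\beta)\big|<\int tP^2$.*
3. *We have $E(q)\le4\ln2$, and $E(q)\to4\ln2$ as $q\uparrow\frac12$.*

*Proof* 1. We have $\ell_0=2q$. Suppose that $\ell_0,\dots,\ell_{k-1}\in(0,1)$, so that $P_k$ is positive and strictly decreasing. The definition of $\ell_{k-1}$ gives $\int P_{k-1}(P_k-\beta)=0$. Hence $P_k-\beta$ changes sign at some $t_0$, and

$$\int P_k(P_k-\beta)=\ell_{k-1}\int(t_0-t)P_{k-1}(P_k-\beta)>0 .$$

Thus $\ell_k>0$. Comparing factors shows that $P_k(t)^2\le P_k(2t-t^2)$. Therefore $\int(1-t)P_k^2\le\frac12\int P_k<\beta\int P_k$, which says that $\ell_k<1$.

With $S=\ell_0+\dots+\ell_{k-1}$, we have $(1-t)^S\le P_k(t)\le e^{-St}$. Consequently

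$$\frac1{2S}\ge\int P_k^2>\beta\int P_k\ge\frac\beta{S+1},$$

and so $S<1/(1-2q)$.

2. The equality follows from $\ell_k\to0$. The function

$$\frac{P(t/2)^2}{P(t)}=\prod_k\Big(1+\frac{\ell_k^2t^2}{4(1-\ell_kt)}\Big)$$

is increasing on $[0,1]$. Let $m=\int tP/\int P\in(0,1)$. Since $\int(t-m)P=0$, it follows that $\int(t-m)P(t/2)^2\ge0$. Adding the positive integral over $[1,2]$ and rescaling gives $\int(2t-m)P^2>0$. As $\int P^2=\beta\int P$, this means that $0<\beta\int tP<2\int tP^2$, which is the asserted inequality.

3. Put $J_k=\int\big(q^2-(P_k-\beta)^2\big)/t$. Then $J_0=0$ and $J_{k+1}-J_k=\ell_k^2\int tP_k^2$. Since $2q<1$,

$$q^2-(P_k-\beta)^2=(1-P_k)\big(2q-(1-P_k)\big)\le2q(P_k-P_k^2).$$

Moreover, $P_k(t)^2\ge P_k(2t)$ for $t\le\frac12$. For small $\epsilon>0$ this gives

$$\int_\epsilon^1\frac{P_k-P_k^2}t\,dt\le\int_\epsilon^{2\epsilon}\frac{P_k}t\,dt\le\ln2 .$$

Hence $J_k\le2q\ln2$, and $E(q)\le4\ln2$.

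At $q=\frac12$, induction gives $P_k=(1-t)^k$, since the numerator and the denominator of $\ell_k$ both equal $1/((2k+1)(2k+2))$. These numbers sum to $\ln2$. Each term of the series for $E(q)$ is nonnegative and continuous in $q$, so the limit follows. □

In this section we put

$$S_1=T/\kappa,\quad S_2=W/\kappa,\quad R_1=\alpha(\alpha I+W)^{-1},\quad R_2=\alpha(\alpha I+T)^{-1}.$$

These are positive definite contractions, and $S_j$ is independent of the pair $(R_j,S_l)$. Write $\tau(B)=n^{-1}\operatorname{tr}B$.

We use the following standard facts. Let $x$ be uniform on the real unit sphere, and let $B$ be real symmetric. Then $x^TBx$ has mean $\tau(B)$ and variance at most $2\tau(B^2)/n$. If $\|B\|\le1$, it deviates from its mean by more than $t$ with probability at most $2e^{-c_0nt^2}$, where $c_0>0$ is an absolute constant [6, Theorem 5.1.4]. Also, there is a set of at most $9^d$ unit vectors $v\in\mathbb R^d$ such that $\|C\|\le2\max_v|v^TCv|$ for every real symmetric $C$ of order $d$ [6, Sects. 4.2 and 4.4].

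**Lemma 5** *Assume (14) and (15). Then*

$$\|S_j^{1/2}R_jS_j^{1/2}-qS_j\|\to0,\qquad \|S_j^{1/2}S_l^{1/2}\|\to0,\qquad \|R_jS_l^{1/2}\|\to0.\tag{16}$$

*If $v\in\mathbb C^n$ is deterministic with $\|v\|^2=L$, and $f$ is a fixed real polynomial with $f(0)=0$, then*

$$v^*f(S_j)v\to\int\frac ft,\qquad v^*R_jf(S_j)v\to q\int\frac ft,\qquad v^*R_jf(S_j)R_jv\to q\int\frac ft.\tag{17}$$

*Proof* By the choice of $\alpha$, both $\tau(R_j)$ and $\tau(R_j^2)$ tend to $q$. The eigenvalues of $S_j$ are $\kappa^{\phi(1-x/L)-1}$, where $x$ runs through a grid in $[0,L]$ of mesh $L/(n-1)\to0$. This expression tends to $e^{-x}$ locally uniformly, and it is at most $e^{-c'x}$ with $c'=\min\phi'/\phi'(1)$. By dominated convergence,

$$L\,\tau(f(S_j))\to\int_0^\infty f(e^{-x})\,dx=\int\frac ft .$$

Let $y,y'\in\{v,R_jv\}$. These vectors are independent of $S_j$ and have norm at most $\sqrt L$. Apply the variance bound to their real and imaginary parts and use polarization. This shows that $y^*f(S_j)y'-\tau(f(S_j))\,y^*y'$ has mean square

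$$O\big(L^2\tau(f(S_j)^2)/n\big)=O(L/n)\to0.$$

The same bound gives $v^*R_jv/L\to q$ and $v^*R_j^2v/L\to q$. This proves (17).

Fix $\epsilon>0$, and let the columns of $Z$ be the eigenvectors of $S_j$ with eigenvalues at least $\epsilon$. Their number is $d\le n\tau(S_j)/\epsilon=o(n)$. Let $B$ be $R_j$ or $S_l$, and put $C=B-\tau(B)I$. Since $Z$ is independent of $B$, for each $t>0$,

$$\mathbb P\big(\|Z^TCZ\|>2t\big)\le2\cdot9^de^{-c_0nt^2}\to0 .$$

We also have $\|S_j^{1/2}CS_j^{1/2}\|\le\|Z^TCZ\|+2\sqrt\epsilon$. As $\tau(R_j)\to q$ and $\tau(S_l)\to0$, the first two limits in (16) follow. Finally, $R_j$ and $S_l$ are functions of the same matrix, and $\|R_jS_l^{1/2}\|\le\sqrt{\alpha/\kappa}\to0$. □

**Theorem 3** *Assume (14) and (15), with $0<q<\frac12$, and let $r^{(0)}\ne0$ be any deterministic initial residual. With probability tending to one, the MRMHSS residuals converge to a nonzero vector. Moreover,*

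$$L\Big(1-\inf_k\frac{\|r^{(k)}\|^2}{\|r^{(0)}\|^2}\Big)\to E(q)\le4\ln2\qquad\text{in probability}.$$

*Proof* Scale $v=r^{(0)}$ so that $\|v\|^2=L$, and take

$$F_j=S_jR_j+(-1)^j\iota\,S_lR_j .$$

The second term has norm at most $\alpha/\kappa=o(1/L)$. Since every residual has squared norm at most $L$, this term contributes only $o(1)$ to $g_j$, $h_j$ and $c_j$.

Put $\psi_k=(1-P_k)/q$. We claim that, after fixed numbers $k_1$ and $k_2$ of half-steps of the two kinds, the residual is

$$r=v-\psi_{k_1}(S_1)R_1v-\psi_{k_2}(S_2)R_2v+o(1),\tag{18}$$

where $o(1)$ denotes a vector whose norm tends to zero in probability. This holds initially.

Assume (18), fix $j$, and write $k=k_j$. Since $\psi_{k_i}(0)=0$, (17) shows that $\psi_{k_i}(S_i)R_iv=S_i^{1/2}w_i$ with $w_i$ bounded in probability, for $i=1,2$. Hence (16) gives

$$y:=S_j^{1/2}R_jr=S_j^{1/2}P_k(S_j)R_jv+o(1),$$

$$\tilde y:=S_j^{1/2}r=S_j^{1/2}\big(v-\psi_k(S_j)R_jv\big)+o(1).$$

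Both vectors are bounded in probability, and

$$g_j=S_j^{1/2}y+o(1),\qquad h_j=R_jS_j^{1/2}\tilde y+o(1),\qquad c_j=y^*\tilde y+o(1).$$

Using (16), (17) and $q(1-\psi_k)=P_k-\beta$, we find

$$c_j\to\int P_k(P_k-\beta),\qquad \|g_j\|^2\to q\int tP_k^2,\qquad g_j^*h_j\to q\int tP_k(P_k-\beta).\tag{19}$$

The last two limits in (16), together with (17) and $0\le\psi_k\le1/q$, also give

$$g_j^*g_l\to0,\qquad g_j^*h_l\to0,\qquad \|h_j\|\le1+q^{-1/2}+o(1).\tag{20}$$

By (19), the step length $c_j/\|g_j\|^2$ tends to $\ell_k/q$. The half-step thus replaces $\psi_k$ by $\psi_k+\ell_ktP_k/q=\psi_{k+1}$, which proves (18) by induction. By (3), the decrease of $\|r\|^2$ in this half-step tends to $q^{-1}\ell_k^2\int tP_k^2$.

By Lemma 4(1) and (2), together with (19) and (20), we can choose $K$ and $\varrho<1$, depending only on $q$, with the following property. For every sufficiently large fixed $k$, Lemma 2 applies to $r^{(k)}$ with probability tending to one. This proves the first assertion.

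On that event, (3) and Lemma 2 bound the total decrease of $\|r\|^2$ after step $k$ by $(24Kc/(1-\varrho))^2$. Here $c\to\int P_k(P_k-\beta)$, which is arbitrarily small for large $k$. The decrease during the first $k$ steps tends to the corresponding partial sum of $E(q)$. Hence the total decrease $L-\inf_k\|r^{(k)}\|^2$ tends to $E(q)$. □

**Remark 2** The choice $\phi(x)=x$ gives the bound stated in Section 1, since $4\ln2<3$. If $\phi(\frac12)>\frac12$, the theorem covers $\alpha=\sqrt\kappa$, the shift that minimizes the classical MHSS bound [1]. More generally, each rule $\alpha=\kappa^a$ with $0<a<1$ fails on every family (14) with $\phi(\frac12)>a$.

## 5 Examples

The following examples are evaluated analytically from Section 3. We write $V_m=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$ and $\Gamma_0=(\sqrt2-1)/4$.

**Example 1** Let $W_0=T_0=V_3$, $u_1=e_1$ and $u_2=e_3$, so that

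$$W=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2+M\end{pmatrix},\qquad T=\begin{pmatrix}2+M&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix}.$$

The range of $\Pi$ is spanned by $e_2$, and $\Gamma(z)=1/(4\sqrt2+4)=\Gamma_0$ for all $z$. Take $\alpha=\sqrt{\gamma M}$. If $\gamma>\Gamma_0$, then for large $M$ the method converges from every initial residual. If $0<\gamma<\Gamma_0$, then almost every initial residual leads to stagnation for all sufficiently large $M$. For a complex Gaussian initial residual, the probability of convergence therefore jumps, in the limit, from zero to one at $\alpha/\sqrt M=\sqrt{\Gamma_0}\approx0.3218$.

**Example 2** Let $A_0$ be the matrix of Example 1 or Example 2 in [10], on an $m\times m$ grid with $m\ge2$. It is normal, so MRMHSS converges for it with every shift. Let $u_1,u_2$ be the coordinate vectors of any two distinct nodes. Each node has a neighbour other than the second chosen node, so (5) holds and Theorem 1 applies. For the structural dynamics problem, (4) amounts to attaching one stiff spring and one strong damper.

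Stagnation also occurs for the particular right-hand side of [10, Example 1], which is a complex multiple of a positive vector. The compressions of $\sigma I+W_0$ and $\sigma I+T_0$ in Section 3 are Stieltjes matrices. Their inverses are nonnegative, and positive on the diagonal and at pairs of neighbouring nodes. Hence (A) holds for $r^{(0)}=b$ and finite $\sigma$. For $\sigma=\infty$ it follows directly from the signs of the entries. By Remark 1, for any shifts $\alpha=o(\sqrt M)$,

$$\sup_{k\ge1}\|r^{(k)}-\Pi b\|\to0\qquad(M\to\infty).$$

In the limit, the whole iteration does no more than set two entries of the residual to zero.

**Example 3** Condition (2) is stated in [10, Theorem 2] to be necessary as well as sufficient. Our results show that it is not necessary. Let $W_0=T_0=\operatorname{diag}(V_2,V_2)$, $u_1=e_1$ and $u_2=e_4$. For a unit vector $z=(0,z_2,z_3,0)^T$,

$$\Gamma_1(z)=\Gamma_0|z_2|^2,\qquad \Gamma_2(z)=\Gamma_0|z_3|^2,$$

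so $\Gamma_{\max}=\Gamma_0/2$. Let $\alpha=\sqrt{\gamma M}$ with $\Gamma_0/2<\gamma<\Gamma_0$. By Theorem 2, MRMHSS converges for every initial guess when $M$ is large.

On the other hand, fix $j$, take $z=e_{j+1}$, and put $r=z+(p_jt/s)u_j$. By (9), the value of $c_j$ at $sr$ tends to $|p_j|^2(\omega_j-t(1-\bar t))$. Since $\gamma<\Gamma_j(z)$, Lemma 3 shows that these limits cover a neighbourhood of $0$ as $t$ varies. Choose three of them whose triangle contains $0$ in its interior. The convexity of the field of values then gives $0\in\mathcal F(G_j)$ for large $M$. This holds for both $j$, so (2) fails.

## 6 Conclusions

The unconditional convergence of MRMHSS for normal matrices does not extend to rank-two modifications of such matrices, even if a null set of initial residuals is disregarded. For the family (4) under the coupling condition (5), we determined the exact asymptotic threshold in the shift. For the random family (14), we determined the asymptotic total reduction of the residual for shifts at positive quantiles below the median eigenvalue. MHSS converges on all of these systems, so the failure is caused by the Euclidean minimum residual step lengths.

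The results are asymptotic, and we have not estimated how large $M$ or $\kappa$ must be. The behaviour of the random family at and above the median remains open.

## References

1. Bai, Z.-Z., Benzi, M., Chen, F.: Modified HSS iteration methods for a class of complex symmetric linear systems. Computing **87**, 93–111 (2010)
2. Bai, Z.-Z., Golub, G.H., Ng, M.K.: Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl. **24**, 603–626 (2003)
3. Beik, F.P.A., Benzi, M., Najafi-Kalyani, M.: Accelerating iterative solvers via a two-dimensional minimum residual technique. arXiv:2303.12473 (2023)
4. Embree, M.: The tortoise and the hare restart GMRES. SIAM Rev. **45**, 259–266 (2003)
5. Vecharynski, E., Langou, J.: Any decreasing cycle-convergence curve is possible for restarted GMRES. arXiv:0907.3573 (2009)
6. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
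7. Yang, A.-L.: On the convergence of the minimum residual HSS iteration method. Appl. Math. Lett. **94**, 210–216 (2019)
8. Yang, A.-L., Cao, Y., Wu, Y.-J.: Minimum residual Hermitian and skew-Hermitian splitting iteration method for non-Hermitian positive definite linear systems. BIT Numer. Math. **59**, 299–319 (2019)
9. Zavorin, I., O'Leary, D.P., Elman, H.: Complete stagnation of GMRES. Linear Algebra Appl. **367**, 165–183 (2003)
10. Zhang, W.-H., Yang, A.-L., Wu, Y.-J.: Minimum residual modified HSS iteration method for a class of complex symmetric linear systems. Numer. Algor. **86**, 1543–1559 (2021)
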